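\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf The Unlinking Problem for Convex and Quasi-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
Two functions of a standard Gaussian vector are unlinked if they depend on disjoint sets of coordinates in some orthonormal basis. We show that independent convex functions need not be unlinked. There is a real analytic counterexample on $\R^2$, and there is one on $\R^4$ in which one function is a quadratic polynomial. On the other hand, a hypothesis on just one of the two functions restores unlinking. An arbitrary convex function is unlinked from every function independent of it that is either continuous, symmetric and quasi-convex, or a finite maximum of affine functions. We also prove that $\gamma_n(K\cap 210L)\ge\gamma_n(K)\gamma_n(L)$ for the standard Gaussian measure $\gamma_n$, whenever $K$ is symmetric convex and $L$ is any convex set with $\gamma_n(L)\ge 1/2$. The threshold $1/2$ is optimal.

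\smallskip
\noindent{\bf Keywords}\quad U-conjecture; convex function; quasi-convex function; Gaussian correlation inequality; Ehrhard's inequality

\smallskip
\noindent{\bf Mathematics Subject Classification (2020)}\quad 60E15; 62H05; 52A40

\section{Introduction and main results}

Throughout, $X$ is a standard Gaussian vector in $\R^n$ and $\gamma_n$ is its law. Two functions $f,g:\R^n\to\R$ are called {\it independent} if $f(X)$ and $g(X)$ are independent. They are called {\it unlinked} if, in some orthonormal basis, they depend on disjoint sets of coordinates. Kagan, Linnik and Rao \cite{KLR} asked whether independent polynomials are always unlinked. This is the U-conjecture, and it holds for $n=2$.

Much of the later work uses convexity. Bhandari and DasGupta \cite{BD} treated two symmetric (that is, even) convex functions, under a condition that Royen's Gaussian correlation inequality \cite{Roy} has since made unnecessary. Bhandari and Basu \cite{BB} treated two nonnegative convex polynomials, one of which vanishes at the origin. Harg\'e \cite{Har05} treated two convex functions in $L^2(\gamma_n)$, one of which is real analytic and is minimal at the origin. Malicet et al.\ \cite{MNPP} found a class of polynomials for which convexity is not needed.

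Hong and Hu \cite{HH} proved the conjecture for two symmetric quasi-convex polynomials. Nakamura and Tsuji \cite{NT} extended Royen's inequality to two convex sets with Gaussian barycenters at the origin, and showed that equality forces the sets to be unlinked. See \cite{MNT,AG,Cou} for further developments. Their result covers two continuous quasi-convex functions when the sublevel sets of both are centered.

All of these results for convex or quasi-convex functions assume something about their position relative to the origin. This leaves the basic question of whether convexity alone suffices. Our first theorem shows that it does not, even in the plane.

\begin{thm}\label{T1}
{\rm (a)} There are independent convex functions on $\R^2$ that are not unlinked. They can be chosen nonnegative and positively homogeneous of degree one. Alternatively, they can be chosen real analytic.

{\rm (b)} Let $a\in\R^3\setminus\{0\}$ and $f(x,y)=|x-a|^2$ for $(x,y)\in\R^3\times\R$. There is a real analytic convex function $g$ on $\R^4$ such that $f$ and $g$ are independent but not unlinked.
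\end{thm}

The functions we construct are square integrable. So neither analyticity nor the position of the minimum can be dropped from Harg\'e's theorem. The examples are not pairs of polynomials, and they do not decide the polynomial conjecture.

The next two theorems show that it is enough to restrict one function of the pair.

\begin{thm}\label{T2}
Let $f$ and $g$ be independent, continuous, quasi-convex functions on $\R^n$. Assume that $\E[X\mid f(X)]=0$, as is the case when $f$ is symmetric.

{\rm (a)} If $g$ is convex or real analytic, then $f$ and $g$ are unlinked.

{\rm (b)} If $g(X)$ has no atoms and $m$ is its median, then $f$ and $\max(g,m)$ are unlinked.
\end{thm}

Part (a) contains the main theorem of \cite{HH}, with no symmetry required of $g$ and no algebraic structure required of $f$. When both functions are convex and square integrable, it is close to the results of \cite{Har05}. Its point is that quasi-convexity is enough. By Theorem \ref{T1}(b), it can fail after an arbitrarily small translation of $f$.

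\begin{thm}\label{T3}
Let $f$ be the maximum of finitely many affine functions, and let $g$ be any convex function or any polynomial. If $f$ and $g$ are independent, then they are unlinked.

In particular, let $(\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_l)$ be a Gaussian vector with arbitrary mean and covariance. If $\max_i\xi_i$ and $\max_j\eta_j$ are independent, then so are the vectors $(\xi_i)$ and $(\eta_j)$.
\end{thm}

The last statement is false for infinite families, because the homogeneous functions in Theorem \ref{T1}(a) are suprema of linear forms.

The median is also the threshold for a correlation inequality in which only one of the sets is symmetric.

\begin{thm}\label{T4}
Let $K\subset\R^n$ be a symmetric convex set, and let $L\subset\R^n$ be any convex set with $\gamma_n(L)\ge1/2$. Then, with $C=210$,
\[
\gamma_n(K\cap CL)\ge\gamma_n(K)\,\gamma_n(L).
\]
For no $C\ge1$ can $1/2$ be replaced by a smaller number.
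\end{thm}

For two symmetric sets, dilated forms of the correlation inequality go back to Schechtman, Schlumprecht and Zinn \cite{SSZ}. The threshold $1/2$ for nonsymmetric convex sets occurs in the work of Banaszczyk and Szarek \cite{BS} on sections, and in Fogarty's one-sided version of Anderson's theorem \cite{Fog}.

\section{Proof of Theorem \ref{T1}}

We begin with notation and standard facts that are used in all sections. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. For a function $f$ and a set $A$, define the subspaces
\[
\Lin(f)=\{v: f(x+tv)=f(x)\ \text{for all } x,t\},\qquad \Lin(A)=\Lin(1_A).
\]
Then $f$ and $g$ are unlinked if and only if $\Lin(f)^\perp\subset\Lin(g)$.

We use two facts from \cite[Section 8]{Roc}. First, if a closed convex set $A$ contains points $x_j$ with $|x_j|\to\infty$ and $x_j/|x_j|\to v$, then $A+tv\subset A$ for all $t\ge0$. Second, if $g$ is convex, then $\Lin(g)=\Lin(\{g\le t\})$ whenever $\{g\le t\}$ is nonempty.

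We use Ehrhard's inequality \cite{Ehr} in the following form. If $A\subset\R^k\times\R^l$ is closed and convex, with sections $A_x\subset\R^l$, then
\begin{equation}\label{ehr}
x\mapsto\Phi^{-1}(\gamma_l(A_x))\quad\text{is concave on the convex set }\{x:\gamma_l(A_x)>0\}.
\end{equation}

\noindent{\bf Proof of (a).} Shepp \cite{She} observed that doubling the polar angle preserves $\gamma_2$. We halve the angle instead. Write $(x,y)=(r\cos\theta,r\sin\theta)$ with $\theta\in(-\pi,\pi]$, and put
\[
F(x,y)=r\Big|\cos\frac\theta2\Big|=\sqrt{\frac{r(r+x)}2},\qquad
G(x,y)=r\Big|\sin\frac\theta2\Big|=\sqrt{\frac{r(r-x)}2}.
\]
A function $r\,u(\theta)$ is convex if and only if $u''+u\ge0$ as a distribution on the circle. For $u=|\cos(\theta/2)|$ we have $u''+u=\frac34u+\delta_\pi$. Hence $F$ is convex, and so is $G(x,y)=F(-x,y)$.

Under $\gamma_2$, the angle $|\theta|/2$ is uniform on $[0,\pi/2]$ and independent of $r$. Thus $(F,G)$ has the law of $(|X_1|,|X_2|)$, so $F$ and $G$ are independent. We also have
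\begin{equation}\label{lower}
F(x,y)\ge\max(x,|y|/2).
\end{equation}
So $F$ is unbounded on every line, and $\Lin(F)=\Lin(G)=\{0\}$. Therefore $F$ and $G$ are not unlinked.

For the analytic example, let $\psi(y)=\Phi^{-1}\big((1+\Phi(y))/2\big)$. This is an increasing real analytic bijection from $\R$ to $(0,\infty)$, and $\psi(X_2)$ has the law of $|X_2|$. Its inverse $t\mapsto\Phi^{-1}(\gamma_1([-t,t]))$ is concave by (\ref{ehr}), so $\psi$ is convex. Put
\[
f(x,y)=F(x,\psi(y)),\qquad g(x,y)=G(x,\psi(y)).
\]
On the half-plane $y>0$, the functions $F$ and $G$ are real analytic, convex and nondecreasing in $y$. Hence $f$ and $g$ are real analytic and convex on $\R^2$. Since $F$ and $G$ are even in $y$, the pair $(f,g)$ has the same law as $(F,G)$. Finally, (\ref{lower}) again gives $\Lin(f)=\Lin(g)=\{0\}$. \eop

Part (b) is suggested by Pitman's $2M-X$ theorem \cite{Pit}, in the version with drift due to Rogers and Pitman \cite{RP}. The finite-dimensional identity that we need can be checked directly.

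\begin{lem}\label{L21}
Let $\lambda,r>0$. Let $U$ be a random point of the sphere of radius $r$ about the origin in $\R^3$, with density proportional to $e^{-\lambda u_1/2}$. Let $\mathcal E$ be an independent exponential variable of rate $\lambda$. Then
\[
\max\Big(\frac{|U|+U_1}2,\ U_1+\mathcal E\Big)
\]
is exponential of rate $\lambda$, whatever the value of $r$.
\end{lem}

\pf A coordinate of a uniform point on a sphere in $\R^3$ is uniformly distributed. So $M=(r+U_1)/2$ has density $\lambda e^{-\lambda m}/(1-e^{-\lambda r})$ on $[0,r]$. Fix $t>0$ and put $k=\min(t,r)$. The maximum is at most $t$ exactly when $M\le k$ and $\mathcal E\le t+r-2M$. Now
\begin{align*}
\int_0^k\lambda e^{-\lambda m}\big(1-e^{-\lambda(t+r-2m)}\big)\,dm
&=(1-e^{-\lambda k})(1-e^{-\lambda(t+r-k)})\\
&=(1-e^{-\lambda t})(1-e^{-\lambda r}).
\end{align*}
Dividing by $1-e^{-\lambda r}$ proves the lemma. \eop

\noindent{\bf Proof of (b).} After a rotation, $a=(\lambda/2)e_1$ with $\lambda>0$. The function $\mathcal E(w)=-\lambda^{-1}\log\bar\Phi(w)$ is convex and carries $\gamma_1$ to the exponential law of rate $\lambda$. For $x\in\R^3$ and $z=(x',w,w')\in\R^3\times\R\times\R$, define the convex function
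\[
H(x,z)=\max\Big(\frac{|u|+u_1}2,\ u_1+\mathcal E(w)\Big)+w',\qquad u=x+x'-2a.
\]
Let $X$ and $Z=(X',W,W')$ be independent standard Gaussian vectors in $\R^3$ and $\R^5$. Put $V=X-a$ and $U=X+X'-2a$. The density of $(V,U)$ is proportional to
\[
e^{-(|v|^2+|u-v|^2)/2}\,e^{-\lambda u_1/2}.
\]
The first factor is invariant under simultaneous rotations of $v$ and $u$. Hence, given $(|V|,|U|)$, the vector $U$ has the law in Lemma \ref{L21} with $r=|U|$. It follows that $H(X,Z)$ is independent of $|X-a|$.

We now replace $z$ by a single variable. Let $b(x,t)=P(H(x,Z)\le t)$. Integration over $X'$ and $W'$ exhibits $b$ as the convolution of a bounded function on $\R^4$ with a Gaussian density, so $b$ is real analytic. Because of the summand $W'$, we have $\partial_tb>0$, and $b(x,\cdot)$ maps $\R$ onto $(0,1)$. By (\ref{ehr}), the function $h=\Phi^{-1}\circ b$ is concave in $(x,t)$. Define $g$ by
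\[
h(x,g(x,y))=y.
\]
The implicit function theorem shows that $g$ is real analytic. It is convex, since its epigraph is $\{(x,y,t):y\le h(x,t)\}$.

If $Y$ is standard normal and independent of $X$, then $P(g(x,Y)\le t)=b(x,t)$. So $(X,g(X,Y))$ has the law of $(X,H(X,Z))$, and $f$ and $g$ are independent. If they were unlinked, $g$ would not depend on $x$. This is impossible, because $b>0$ and $b(se_1,t)\to0$ as $s\to\infty$. \eop

\section{Proof of Theorem \ref{T2}}

We first prove three lemmas. The inequality in the first is due to Harg\'e \cite{Har04}. The coupling is a known device, used for instance by Eldan and Lehec \cite{EL}. We give the proof because we need the equality case.

\begin{lem}\label{L31}
Let $Y$ have a log-concave density with respect to $\gamma_k$, and let $Z$ have law $\gamma_k$. Then $Y-\E Y$ has the law of $(Z_++Z_-)/2$, where each of $Z_+$ and $Z_-$ has law $\gamma_k$.

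If moreover $Y$ is bounded and centered, and $q\in L^1(\gamma_k)$ is convex, then $\E q(Y)\le\E q(Z)$. Equality holds only if $q$ is affine.
\end{lem}

\pf Let $B$ and $B'$ be independent Brownian motions in $\R^k$. By Caffarelli's contraction theorem \cite{Caf}, we may take $Y=T(B_1)$, where $T$ is the gradient of a convex function and is $1$-Lipschitz. Thus $DT$ is symmetric and $0\le DT\le I$ almost everywhere. By It\^o's formula,
\[
Y-\E Y=\int_0^1\Gamma_t\,dB_t,\qquad\Gamma_t=\E[DT(B_1)\mid B_t].
\]
Put $W=\int_0^1(I-\Gamma_t^2)^{1/2}\,dB'_t$. By L\'evy's characterization of Brownian motion, both vectors $Z_\pm=Y-\E Y\pm W$ have law $\gamma_k$.

Now let $Y$ be bounded and centered. If $\langle\Gamma_tv,v\rangle=1$ for a unit vector $v$ and some $t<1$, then $\langle DT\,v,v\rangle=1$ almost everywhere, and $T$ is unbounded. Hence $I-\Gamma_t^2$ is positive definite for $t<1$. Given $B$, the vector $W$ is therefore a nondegenerate centered Gaussian. Jensen's inequality gives $\E[q(Y+W)\mid B]\ge q(Y)$, and the inequality is strict unless $q$ is affine. \eop

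\begin{lem}\label{L32}
Let $Y$ and $Z$ be as in Lemma \ref{L31}, with $Y$ bounded and centered. There is an open ball $B_R=\{|x|<R\}$ containing the support of $Y$ such that every convex $q:B_R\to\R$ satisfies
\[
\E q(Y)\le\E q\big(Z1_{\{|Z|<R\}}\big).
\]
\end{lem}

\pf Suppose that the inequality fails for $R=j$ and $q=q_j$, for every large integer $j$. The two sides agree on affine functions. So we may subtract a supporting affine function at the origin and rescale, to obtain
\[
q_j\ge0,\qquad q_j(0)=0,\qquad \int_{B_j}q_j\,d\gamma_k<1=\E q_j(Y).
\]
A convex function is bounded above by its averages over balls, so the $q_j$ are locally uniformly bounded. A subsequence converges locally uniformly to a convex function $q\ge0$ on $\R^k$ with $q(0)=0$. Since $Y$ is bounded, $\E q(Y)=1$. By Fatou's lemma, $\E q(Z)\le1$. Lemma \ref{L31} shows that $q$ is affine. Then $q=0$, which is a contradiction. \eop

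Let $K\ne\R^n$ be a closed convex set with $\gamma_n(K)>0$ and $\int_Kx\,d\gamma_n=0$. Put $E=\Lin(K)^\perp$, so that $K=K_0+E^\perp$ with $K_0\subset E$. The set $K_0$ is bounded. Otherwise there is a unit vector $v\in E$ such that every line of direction $v$ that meets $K_0$ meets it in a half-line pointing along $v$. This would give $\int_K\langle x,v\rangle\,d\gamma_n>0$.

For a closed convex set $L$, define
\[
a_L(x)=\gamma_{E^\perp}(\{y\in E^\perp:x+y\in L\}),\qquad x\in E.
\]

\begin{lem}\label{L33}
There is $R$, depending only on $K$, with the following property. If $a_L>1/2$ on the ball $B_R$ of $E$, then $\gamma_n(K\cap L)\ge\gamma_n(K)\gamma_n(L)$, and equality implies $E\subset\Lin(L)$.
\end{lem}

\pf Let $Z$ be standard Gaussian in $E$, and let $Y$ be $Z$ conditioned to lie in $K_0$. Take $R$ from Lemma \ref{L32}. Write $a=a_L$ and $h=\Phi^{-1}\circ a$. By (\ref{ehr}) and the concavity of $\Phi$ on $[0,\infty]$, the function $a$ is concave on $B_R$. We claim that
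\begin{equation}\label{mid}
a(x)+a(-x)\le2a(0),\quad\text{with equality only if }a(x)=a(0).
\end{equation}
(Compare \cite{Fog}.) This is clear if $a(0)=1$ or if one of $a(\pm x)$ vanishes. Otherwise (\ref{ehr}) gives $h(x)+h(-x)\le2h(0)<\infty$. With $u=h(x)-h(0)$, we obtain
\[
a(x)+a(-x)\le\Phi(h(0)+u)+\Phi(h(0)-u).
\]
Since $h(0)>0$, the right side is strictly decreasing in $|u|$. This proves (\ref{mid}).

By Lemma \ref{L32} and then (\ref{mid}),
\[
\frac{\gamma_n(K\cap L)}{\gamma_n(K)}=\E a(Y)\ge\E a\big(Z1_{\{|Z|<R\}}\big)\ge\E a(Z)=\gamma_n(L).
\]
If equality holds, then $a(x)=a(0)>1/2$ for almost every $x$ outside $B_R$. For these $x$, the section of $L$ over $x$ meets one fixed ball of $E^\perp$. Hence $L+v\subset L$ for every $v\in E$. \eop

\begin{thm}\label{T34}
Let $K$ and $E$ be as above. Let $g$ be continuous and quasi-convex, and suppose that $g(X)$ is independent of the event $\{X\in K\}$. Suppose also that $P(g(X)\le t_0)\ge1/2$ and that $g(X)$ has no atom in $(t_0,\infty)$. Then $E\subset\Lin(\max(g,t_0))$.
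\end{thm}

\pf Put $L_t=\{g\le t\}$ for $t\in[t_0,\infty]$. By continuity of $g$, we have $\gamma_n(L_t)>1/2$ for $t>t_0$. Call $t$ {\it good} if $E\subset\Lin(L_t)$. The value $\infty$ is good. The sets $L_t$ are nonempty, closed, convex and nested, so every value above a good value is good. The infimum $t^*$ of the good values is good too, since $L_{t^*}=\bigcap_{t>t^*}L_t$ when $t^*<\infty$.

Suppose that $t^*>t_0$. Then $a_{L_{t^*}}$ is a constant greater than $1/2$. As there is no atom at $t^*$, the functions $a_{L_t}$ increase to this constant almost everywhere as $t\uparrow t^*$. So the convex sets $\{a_{L_t}>1/2\}$ increase to a convex set of full measure, which must be $E$. For some $t\in(t_0,t^*)$, the set $\{a_{L_t}>1/2\}$ therefore contains the vertices of a cube around $B_R$, and hence contains $B_R$. By independence and Lemma \ref{L33}, this $t$ is good. This contradiction shows that $t^*=t_0$, as required. \eop

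\noindent{\bf Proof of Theorem \ref{T2}.} We may assume that neither function is constant. Each set $K=\{f\le s\}$ with $\inf f<s<\sup f$ satisfies the hypotheses of Theorem \ref{T34}, and the corresponding spaces $E$ span $\Lin(f)^\perp$. Therefore
\[
\Lin(f)^\perp\subset\Lin(\max(g,t_0))
\]
for every $t_0$ as in that theorem. Taking $t_0=m$ proves (b).

If $g$ is real analytic, then $g(X)$ has no atoms. By (b), for $v\in\Lin(f)^\perp$ the derivative $\partial_vg$ vanishes on the nonempty open set $\{g>m\}$. So it vanishes everywhere.

If $g$ is convex, then $g(X)$ has no atom above $\inf g$. Taking $t_0$ large gives $\Lin(f)^\perp\subset\Lin(\{g\le t_0\})=\Lin(g)$. This proves (a). \eop

\section{Proof of Theorem \ref{T3}}

Write $f=\max_i\ell_i$, where $\ell_i(x)=\langle u_i,x\rangle+b_i$. We show that every $u_i$ lies in $\Lin(g)$. This gives both assertions, because $\Lin(\max_i\ell_i)^\perp$ is the span of the $u_i$.

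Let $\Pi$ be the orthogonal projection onto $E=\Lin(g)^\perp$. Let $I=\{i:\Pi u_i=0\}$, and suppose that the set $J$ of the remaining indices is nonempty. For $j\in J$, put
\[
v_j=\frac{\Pi u_j}{|\Pi u_j|},\qquad
\Omega_s^j=\{\ell_i\le s\text{ for all }i\in I\}\cap\{\ell_j>s\}.
\]
Their union is
\[
\Omega_s=\{\ell_i\le s\text{ for all }i\in I\}\setminus\{f\le s\}.
\]
The two sets on the right are nested, and each is independent of $g$. So the law of $g(X)$ given $X\in\Omega_s$ is its unconditional law. We compute the limit of this conditional law as $s\to\infty$.

\medskip\noindent{\bf Step 1.} {\it Given $X\in\Omega_s^j$, the variable $\langle v_j,X\rangle$ tends to $+\infty$ in probability.}

Let $x^*\ne0$ be the point of least norm in the nonempty polyhedron
\[
D=\{x:\langle u_i,x\rangle\le1\text{ for all }i\in I,\ \langle u_j,x\rangle\ge1\}.
\]
For $0<\varepsilon<1$, the point $x_\varepsilon=(1-\varepsilon)x^*+\varepsilon v_j/|\Pi u_j|$ lies in $D$. If $\langle v_j,x^*\rangle\le0$, then $|x_\varepsilon|<|x^*|$ for small $\varepsilon$. Hence $\langle v_j,x^*\rangle>0$.

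The point $x_\varepsilon+\varepsilon v_j$ satisfies all the inequalities defining $D$ strictly. So a fixed ball around it lies in $s^{-1}\Omega_s^j$ for large $s$. Letting $\varepsilon\to0$, we get
\[
\gamma_n(\Omega_s^j)\ge\exp\big(-s^2|x^*|^2/2-o(s^2)\big).
\]
On the other hand, every limit point of the sets $s^{-1}\Omega_s^j$ lies in $D$. Since $x^*$ is the unique minimizer, for each neighborhood $N$ of $x^*$ there is $\eta>0$ such that $|x|\ge|x^*|+\eta$ on $s^{-1}\Omega_s^j\setminus N$ for large $s$. Thus, given $X\in\Omega_s^j$, the vector $X/s$ tends to $x^*$ in probability. This proves the claim.

\medskip\noindent{\bf Step 2.} For each of the distinct vectors $v$ among the $v_j$, let $\Omega_s(v)$ be the union of the $\Omega_s^j$ with $v_j=v$. Membership of $x$ in $\Omega_s(v)$ depends only on $\langle v,x\rangle$ and $x-\Pi x$. So, given $X\in\Omega_s(v)$,
\[
\Pi X=Tv+V_v,
\]
where $V_v$ is standard Gaussian in $E\cap v^\perp$ and independent of $T$. By Step 1, $T\to+\infty$ in probability. In particular $\Pi X/|\Pi X|\to v$ in probability, so the pairwise intersections of the sets $\Omega_s(v)$ have measure $o(\gamma_n(\Omega_s))$. Along a subsequence, the ratios $\gamma_n(\Omega_s(v))/\gamma_n(\Omega_s)$ therefore converge to weights $p_v$ with sum one.

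The limit $g_v(y)=\lim_{t\to+\infty}g(y+tv)$ exists in $[-\infty,\infty]$ for every $y$. We conclude that
\begin{equation}\label{mix}
{\rm Law}(g(X))=\sum_vp_v\,{\rm Law}(g_v(V_v)).
\end{equation}

\noindent{\bf Step 3.} If $p_v>0$, then (\ref{mix}) shows that $g_v$ is finite almost everywhere on $E\cap v^\perp$. When $g$ is a polynomial, this already gives $v\in\Lin(g)$.

When $g$ is convex, it shows that $t\mapsto g(y+tv)$ is nonincreasing for almost every $y$. Hence $g_v(y)\le g(y+tv)$ for all $t$, and
\[
\E\arctan g_v(V_v)\le\E\arctan g(X).
\]
By (\ref{mix}), equality holds for every $v$ with $p_v>0$. So $g(y+tv)=g_v(y)$ for almost all $(y,t)$, and again $v\in\Lin(g)$.

In both cases we contradict the fact that $v$ is a unit vector of $\Lin(g)^\perp$. Hence $J$ is empty. \eop

\section{Proof of Theorem \ref{T4}}

For $D\subset\R^k$, write $\rho(D)=\Phi^{-1}(\gamma_k(D))$, and let $\mathbb B$ be the closed unit ball. The Gaussian isoperimetric inequality \cite{Bor} states that $\rho(D+t\mathbb B)\ge\rho(D)+t$ for $t\ge0$. If $D$ is closed and convex and $0\le\rho(D)<\infty$, then $D\supset\rho(D)\mathbb B$ by the separation theorem.

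\begin{lem}\label{L51}
Let $Y$ have a log-concave density with respect to $\gamma_k$. Let $D$ be a closed convex set containing $d\mathbb B$, and let $\lambda\ge1$. Then
\[
P(Y-\E Y\notin\lambda D)\le2\bar\Phi\big(\rho(D)+(\lambda-1)d\big).
\]
\end{lem}

\pf By Lemma \ref{L31} and convexity, the left side is at most $2(1-\gamma_k(\lambda D))$. Since $\lambda D\supset D+(\lambda-1)d\mathbb B$, the isoperimetric inequality finishes the proof. \eop

We may assume that $n\ge2$, that $K$ and $L$ are closed, that $\gamma_n(K)>0$ and that $L\ne\R^n$. Let $(S,Y)\in\R\times\R^{n-1}$ have the law of $X$ given $X\in K$. Let $w$ be the density of $S$, which is even and log-concave. Where $w(s)>0$, put $c(s)=\E[Y\mid S=s]$.

\begin{lem}\label{L52}
We have $w(s)\le w(0)e^{-(s^2+|c(s)|^2)/2}$. In particular, $w(0)\ge\varphi(0)$.
\end{lem}

\pf The function $\Lambda(s,b)=\gamma_{n-1}(K_s-b)$ is even, and it is log-concave by Pr\'ekopa's theorem. So it is maximal at $(0,0)$. By Jensen's inequality,
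\[
\Lambda(s,c(s))=\int_{K_s}e^{\langle c(s),y\rangle-|c(s)|^2/2}\,d\gamma_{n-1}(y)\ge\Lambda(s,0)\,e^{|c(s)|^2/2}.
\]
Since $w(s)=\varphi(s)\Lambda(s,0)/\gamma_n(K)$, the first claim follows. Integration in $s$ gives the second. \eop

\noindent{\bf Proof of Theorem \ref{T4}.} Let $d\ge0$ be the largest number with $d\mathbb B\subset L$. After a rotation, $de_1\in L\subset\{x_1\le d\}$. If $d=0$, then $L$ is a half-space with the origin on its boundary, and equality holds. Two cases remain.

\medskip\noindent{\bf Case 1:} $d\ge1/100$. We have $\bar\Phi(r+t)\le e^{-t^2/2}\bar\Phi(r)$ for $r,t\ge0$. So Lemma \ref{L51} gives
\[
P((S,Y)\notin210L)\le2\bar\Phi(\rho(L)+2)\le\bar\Phi(\rho(L))=1-\gamma_n(L).
\]

\noindent{\bf Case 2:} $0<d<1/100$. Let $L_u$ be the section of $L$ at $x_1=u$, and put $\delta(u)=1-\gamma_{n-1}(L_u)$. Since $\Phi(d)-\gamma_n(L)\le\varphi(0)d$,
\begin{equation}\label{def}
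\int_{-\infty}^d\delta(u)e^{-u^2/2}\,du\le d.
\end{equation}
Hence each of $[-2,-1]$ and $[-5d,0]$ contains a point where $\delta\le1/4$. By (\ref{ehr}), $\delta\le1/4$ on all of $[-1,-5d]$.

Change variables by $s=30(u+6d)$, so that $s\le30d$ corresponds to $u\le-5d$. Since $210L\supset30L+180d\,e_1$, we have $(s,y)\in210L$ whenever $y\in30L_u$. Put
\[
\kappa(s)=w(s)\,P(Y\notin30L_u\mid S=s).
\]
We claim that
\begin{equation}\label{loss}
\kappa(s)\le w(0)\Big(\frac{\delta(u)e^{-u^2/2}}{10}\Big)^2\qquad\text{for }u\le-5d.
\end{equation}
Note that $|s|\ge15|u|$ when $u<-1$. If $\delta(u)>1/4$, then $u<-1$. Lemma \ref{L52} gives $\kappa(s)\le w(0)e^{-112u^2}$, which implies (\ref{loss}). If $\delta(u)=0$, then $\kappa(s)=0$.

Suppose that $0<\delta(u)\le1/4$, and put $r=\rho(L_u)$, so that $r>2/3$. If $|c(s)|\le15r$, then $c(s)\in15L_u$. Lemma \ref{L51}, applied to the conditional law of $Y$, then gives
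\[
P(Y\notin30L_u\mid S=s)\le2\bar\Phi(15r)\le e^{-112r^2}.
\]
If $|c(s)|>15r$, the same exponential factor comes from Lemma \ref{L52}. In either case,
\[
\kappa(s)\le w(0)e^{-s^2/2}e^{-112r^2}\le w(0)e^{1-u^2}e^{-112r^2}.
\]
As $r>2/3$, we have $\delta(u)=\bar\Phi(r)\ge\varphi(r+1)\ge\frac13e^{-25r^2/8}$, and (\ref{loss}) follows.

Now $\kappa\le w$, and $\sqrt{w(0)w(s)}\le w(s/2)$ by log-concavity. So (\ref{loss}) yields
\[
\kappa(s)\le\sqrt{\kappa(s)w(s)}\le\tfrac1{10}\,w(s/2)\,\delta(u)e^{-u^2/2}.
\]
Put $\tau=\min(1,30d\,w(0))$. Using $\int w(s/2)\,ds=2$ on the one hand, and (\ref{def}) with $w\le w(0)$ on the other, we get
\[
\int_{-\infty}^{30d}\kappa(s)\,ds\le\tfrac1{10}\min(2,30d\,w(0))\le\frac\tau5.
\]
The tail of $S$ is log-concave, so $P(S>t)\le\frac12e^{-2w(0)t}$ for $t\ge0$. Hence $P(S\le30d)\ge\frac12+\frac25\tau$. By Lemma \ref{L52}, $\tau\ge5\varphi(0)d$. Altogether,
\[
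P((S,Y)\in210L)\ge\frac12+\frac\tau5\ge\frac12+\varphi(0)d\ge\Phi(d)\ge\gamma_n(L).
\]
This proves the inequality.

Finally, let $L=\{x_1\ge\varepsilon\}$ and $K=\{|x_1|\le\varepsilon/2\}$. Then $K\cap CL$ is empty for every $C\ge1$, while $\gamma_n(L)\to1/2$ as $\varepsilon\downarrow0$. \eop

\begin{rem}
{\rm The constant $210$ has not been optimized. We expect Theorem \ref{T4} to hold with $C=1$, but we have not been able to prove this. Lemma \ref{L33} gives the undilated inequality only under a condition on $L$ that depends on $K$.}
\end{rem}

\begin{thebibliography}{99}

\bibitem{AG} O. Al-Ghattas, D. Gamarnik, The Gaussian Rogers--Shephard--Spingarn inequality, arXiv:2612.45918.

\bibitem{BS} W. Banaszczyk, S. J. Szarek, Lattice coverings and Gaussian measures of $n$-dimensional convex bodies, Discrete Comput. Geom. 17 (1997), 283--286.

\bibitem{BB} S. K. Bhandari, A. Basu, On the unlinking conjecture of independent polynomial functions, J. Multivariate Anal. 97 (2006), 1355--1360.

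\bibitem{BD} S. K. Bhandari, S. DasGupta, Unlinking theorem for symmetric convex functions, in: Multivariate Analysis and Its Applications, IMS Lecture Notes Monogr. Ser. 24 (1994), 137--141.

\bibitem{Bor} C. Borell, The Brunn--Minkowski inequality in Gauss space, Invent. Math. 30 (1975), 207--216.

\bibitem{Caf} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214 (2000), 547--563.

\bibitem{Cou} T. A. Courtade, Convex-order minorants and Gaussian correlation inequalities, arXiv:2612.29273.

\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983), 281--301.

\bibitem{EL} R. Eldan, J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116 (2014), 107--122.

\bibitem{Fog} C. B. Fogarty, Gaussian comparison above the median, arXiv:2607.06874.

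\bibitem{Har04} G. Harg\'e, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, Probab. Theory Related Fields 130 (2004), 415--440.

\bibitem{Har05} G. Harg\'e, Characterization of equality in the correlation inequality for convex functions, the U-conjecture, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005), 753--765.

\bibitem{HH} H.-J. Hong, Z.-C. Hu, Unlinking theorem for symmetric quasi-convex polynomials, arXiv:2012.14568.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik, C. R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.

\bibitem{MNPP} D. Malicet, I. Nourdin, G. Peccati, G. Poly, Squared chaotic random variables: new moment inequalities with applications, J. Funct. Anal. 270 (2016), 649--670.

\bibitem{MNT} E. Milman, S. Nakamura, H. Tsuji, The Gaussian conjugate Rogers--Shephard inequality, arXiv:2602.07981.

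\bibitem{NT} S. Nakamura, H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, arXiv:2504.04337.

\bibitem{Pit} J. W. Pitman, One-dimensional Brownian motion and the three-dimensional Bessel process, Adv. in Appl. Probab. 7 (1975), 511--526.

\bibitem{Roc} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{RP} L. C. G. Rogers, J. W. Pitman, Markov functions, Ann. Probab. 9 (1981), 573--582.

\bibitem{Roy} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014), 139--145.

\bibitem{SSZ} G. Schechtman, Th. Schlumprecht, J. Zinn, On the Gaussian measure of the intersection, Ann. Probab. 26 (1998), 346--357.

\bibitem{She} L. Shepp, Normal functions of normal random variables, SIAM Rev. 6 (1964), 459--460.

\end{thebibliography}
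\end{document}
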